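# Pricing and Matching in Large Networks of Two-Sided Queues: A Square-Root Hall Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by platforms that serve many locations, we study joint pricing and matching in two-sided queues when the number of types $n$ and the market size $\eta$ are both arbitrary. We assume uniform bounds on revenue curvature, rate ranges and waiting costs. On every bipartite graph, we characterize the optimal profit loss over all policies, up to an additive $O(n)$ term and a factor independent of the network. A min–max formula over partitions into submarkets is accurate within a factor $O(\log^2\eta)$. A finer formula, based on a square-root form of Hall's condition at each time scale, is accurate within $O(\log\eta)$. This improves to $O(\sqrt{\log\eta})$ if every edge carries a fixed share of the traffic of its smaller endpoint. For connected networks whose edge flows are bounded below, the loss lies between the orders $n+(n\eta)^{1/3}$ and $n\log\eta+(n\eta)^{1/3}$. Square grids and expanders attain the first order and the long chain attains the second. The complete binary tree has order $n\sqrt{\log\eta}+(n\eta)^{1/3}$.

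*Key words:* two-sided queues, dynamic pricing, resource pooling, flexibility design

## 1. Introduction

A ride-hailing platform in a large city has thousands of customer and driver types, each compatible with only a few others. It can respond to a random local imbalance in three ways: let agents wait, change prices, or shift matches so that the imbalance moves elsewhere. The first two cost money. The third is free, but the compatibility graph limits it.

Varma et al. (2023) introduced a model of this problem and measured the profit loss against a fluid benchmark. If arrival rates have order $\eta$, disconnected markets lose order $n\eta^{1/3}$. Under a complete resource pooling (CRP) condition, the loss falls to order $(n\eta)^{1/3}$. That result lets $\eta\to\infty$ with the graph fixed, and CRP holds for a cycle on a million types just as it does for a complete graph. It leaves open how much pooling a given network delivers at a given market size. We address this question for every bipartite graph.

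There are two difficulties. The first is that random demand can be rerouted only if it satisfies exponentially many cut inequalities at once. A union bound, or a tree approximation of the graph, loses a factor that grows with $n$. We show that it is enough to check each cut separately against one standard deviation, provided that the check is made at every time scale.

The second is that fluctuations at different time scales compete for the same edges and partly cancel in the same queues. This is what separates a chain from a grid, and a lower bound built from a single partition cannot detect it.

### 1.1. Summary of Results

All results require Assumption 1, which bounds revenue curvature, rate ranges and waiting costs. Constants do not depend on the graph, on $n$ or on $\eta$, and lower bounds hold for all non-anticipating policies. Let $L$ be the optimal loss.

Section 3 treats arbitrary graphs and arbitrarily unequal arrival rates, without CRP. Theorem 1 gives a partition formula for $L+n$ within a factor $O(\log^2\eta)$. Up to this factor and the additive term, a network loses profit only because it splits into weakly linked submarkets. Theorem 2 improves the factor to $O(\log\eta)$ using a convex program, and to $O(\sqrt{\log\eta})$ when no edge is degenerate.

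Section 4 gives exact orders for connected networks whose fluid flows are bounded below on every edge.

| Network | Order of $L$ | $L=O((n\eta)^{1/3})$ exactly when |
|---|---|---|
| Square grid, expander | $n+(n\eta)^{1/3}$ | $\eta=\Omega(n^2)$ |
| Complete binary tree | $n\sqrt{\log\eta}+(n\eta)^{1/3}$ | $\eta=\Omega(n^2\log^{3/2}n)$ |
| Long chain (cycle), path | $n\log\eta+(n\eta)^{1/3}$ | $\eta=\Omega(n^2\log^3n)$ |

No network in this class is worse in order than the long chain. For large $n$, connectivity alone therefore reduces the loss per type from $\eta^{1/3}$ to $O(\log\eta)$.

We do not obtain a constant-factor formula for all networks. Our policies depend on the history, and we make no claim about their computational cost.

### 1.2. Literature Review

**Dynamic Pricing and Matching.** The cube-root rate appears in Kim and Randhawa (2018) for a single-server queue, and Qu and Varma (2026) study the underlying trade-off between reward and queue length. Yang et al. (2025) add learning to the model of Varma et al. (2023). Without pricing, Bušić and Meyn (2015) and Nguyen et al. (2026) find asymptotically optimal policies on a fixed graph with one bottleneck. We know of no earlier determination of the loss jointly in $n$ and $\eta$ on sparse graphs. Our policy schedules matches before the agents arrive, an idea taken from Nazari and Stolyar (2019).

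**Flexibility Design.** Jordan and Graves (1995) proposed the long chain. Tsitsiklis and Xu (2017), Shi et al. (2019) and Varma and Maguluri (2021) study sparse designs for dynamic systems with exogenous arrivals. Li et al. (2026) study the optimality of random regular designs.

**Balancing on Graphs.** The closest methods come from related models. Kanoria et al. (2011) analyze energy storage on one- and two-dimensional grids and find a strong dependence on dimension. Bansal and Feldheim (2022) and Okechukwu (2026) use hierarchical rules for balls-into-bins on graphs, with guarantees containing powers of $\log n$. The latter also reduces general graphs to cycles by an Euler tour, as we do. Multiscale methods for random matching go back to Ajtai et al. (1984) and Shor (1991); Kanoria (2021, 2026) develops them for dynamic spatial matching.

Our routing lemma uses chaining with greedy partitions (Talagrand 2014). It is similar in spirit to the passage from Sobolev to Lieb–Thirring inequalities in Frank et al. (2010). The bounded test function in our lower bound is inspired by the Riesz products of Halász (1981).

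### 1.3. Notation

For a vector $x$ and an index set $A$, let $x(A)=\sum_{i\in A}x_i$. The edges with exactly one endpoint in $A$ form $\partial A$. We write $\|\cdot\|_p$ for sequence norms and $\|\cdot\|_{L^p}$ for norms of random variables. The positive constants $c,C$ may change from line to line. They depend only on the parameter $\kappa$ below, unless stated otherwise.

## 2. Model

Let $G=(V,E)$ be a bipartite graph of customer and server types, with $n=|V|$. Let $B$ be its incidence matrix, so that $(B\chi)_i=\sum_{e\ni i}\chi_e$. Put $\sigma_i=1$ for customer types and $\sigma_i=-1$ for server types.

We use the holding cost formulation of Varma et al. (2023), with market size $\eta\ge2$ and time measured in units of $1/\eta$. Through prices, the operator chooses an arrival intensity $a_i(t)\in[0,\bar a_i]$ for each type. Let $r_i(a)$ be the revenue from a customer type at rate $a$, or minus the payment to a server type.

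Let $N_i(t)$ count arrivals and $Y_e(t)$ count matches. The system starts empty, and the queue vector $q=N-BY$ must stay nonnegative. A *policy* is any predictable choice of $a$ and adapted choice of $Y$, possibly randomized.

The fluid problem is
$$\gamma^*=\max\Big\{\sum_i r_i(\lambda_i):\ \lambda=B\chi\le\bar a,\ \chi\ge0\Big\},$$
with optimal solution $(\lambda^*,\chi^*)$. The loss of a policy $\pi$ and the optimal loss are
$$L^\pi=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\int_0^\tau\Big[\eta\Big(\gamma^*-\sum_i r_i(a_i)\Big)+\sum_i s_iq_i\Big]dt,\qquad L=\inf_\pi L^\pi,$$
where $s_i$ is the waiting cost of type $i$.

**Assumption 1.** There is $\kappa\in(0,1/4]$ such that every type satisfies the following.

(a) $0<\lambda_i^*\le1$ and $(1+2\kappa)\lambda_i^*\le\bar a_i\le\lambda_i^*/\kappa$.

(b) The function $r_i$ is continuous on $[0,\bar a_i]$ and twice continuously differentiable inside, with $-r_i''\ge\kappa/\lambda_i^*$. Moreover, $-r_i''(a)\le1/(\kappa\lambda_i^*)$ when $|a-\lambda_i^*|<2\kappa\lambda_i^*$.

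(c) $\kappa\le s_i\le1/\kappa$.

Thus types have comparable price sensitivity and patience. Their sizes may differ by any factor.

**Definition 1.** A *plan* is a vector $\chi\ge0$ whose rates $\lambda=B\chi$ satisfy $|\lambda_i-\lambda_i^*|\le\kappa\lambda_i^*$ for all $i$. Its *fluid gap* is $\Gamma(\chi)=\eta\big(\gamma^*-\sum_ir_i(\lambda_i)\big)$.

Plans with a positive gap matter because it may pay to keep an unprofitable edge in use.

## 3. The Optimal Loss on an Arbitrary Network

### 3.1. Partition Formula

For a plan $\chi$, define
$$P(\chi)=\max_{\mathcal A}\sum_{A\in\mathcal A}\min\Big\{\frac{\lambda(A)}{\chi(\partial A)},\ \big(\eta\lambda(A)\big)^{1/3}\Big\},\qquad \Psi=\inf_\chi\{\Gamma(\chi)+P(\chi)\}.$$
The maximum is over partitions of $V$, and a ratio with zero denominator is infinite.

**Theorem 1.** *Under Assumption 1, on every bipartite graph,*
$$c\Psi-Cn\ \le\ L\ \le\ C\log^2\eta\,(\Psi+n).$$

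**Remark 1 (Intuitive explanation).** The imbalance of a submarket $A$ has variance rate $\lambda(A)$. Controlling it by prices costs $(\eta\lambda(A))^{1/3}$. Shifting matches across its boundary gives a drift of order $\chi(\partial A)$, and hence a queue of order $\lambda(A)/\chi(\partial A)$. If $A$ consists of some customer types and all their compatible servers, then $\chi^*(\partial A)$ is exactly the slack in the corresponding CRP inequality.

### 3.2. Square-Root Hall Program

Let $T_j=2^j$ and $J=\lceil\log_2\eta\rceil$. For each scale $0\le j\le J$, choose nonnegative buffers $b_j(i)$, matching rate adjustments $f_j(e)$ and arrival rate adjustments $u_j(i)$. Given a plan $\chi$, let $\Phi_p(\chi;K)$ be the value of the convex program
$$\min\ \sum_i\Big(\sum_jb_j(i)^2\Big)^{1/2}+\eta\sum_{i,j}\frac{u_j(i)^2}{\lambda_i}\tag{1}$$
subject to
$$\sqrt{T_j\lambda(A)}\le b_j(A)+T_jf_j(\partial A)+T_ju_j(A)\qquad\text{for all }A\subseteq V\text{ and all }j,\tag{2}$$
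$$\|(f_j(e))_j\|_p\le K\chi_e\qquad\text{for all }e\in E.\tag{3}$$
Constraint (2) asks each set to absorb one standard deviation of its imbalance over a time $T_j$. Write $\Phi_p(\chi)=\Phi_p(\chi;1)$ and $\Psi_\infty=\inf_\chi\{\Gamma(\chi)+\Phi_\infty(\chi)\}$.

**Condition 1.** The fluid solution satisfies $\chi_e^*\ge\kappa\min\{\lambda_i^*,\lambda_k^*\}$ on every edge $e=\{i,k\}$.

This condition allows arbitrarily severe bottlenecks, since a small type may be the only bridge between two large ones.

**Theorem 2.** *Under Assumption 1, on every bipartite graph,*
$$c\Psi_\infty-Cn\le L\le C\log\eta\,(\Psi_\infty+n).$$
*If Condition 1 also holds, then*
$$c\,\Phi_2(\chi^*)-Cn\le L\le C\sqrt{\log\eta}\,\big(\Phi_2(\chi^*)+n\big).$$

The logarithms in both theorems arise only in comparing deterministic programs. The next two lemmas make these comparisons and are proved in Appendix A.

**Lemma 1.** *For $K\ge1$, we have $\Phi_p(\chi)\le CK(\Phi_p(\chi;K)+n)$.*

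**Lemma 2.** *(a) For every plan, $P(\chi)\le C(\Phi_\infty(\chi)+n)$.*

*(b) Fix $T=T_j$ and $\phi>0$. There is a family $\mathcal A$ of disjoint sets, each with $\phi T\chi(\partial A)\le\sqrt{T\lambda(A)}$, such that (2) at scale $j$ has a solution with $f_j=2\phi\chi$ and*
$$b_j(V)+\eta\sum_i\frac{u_j(i)^2}{\lambda_i}=\sum_{A\in\mathcal A}\min\Big\{\sqrt{T\lambda(A)},\frac\eta T\Big\}.$$

### 3.3. Multiscale Policy

**Proposition 1.** *Under Assumption 1, every plan satisfies $L\le\Gamma(\chi)+C(\Phi_1(\chi)+n)$.*

The proof, given in Appendix B, has two steps. The first passes from separate cut inequalities to a flow. For a signed flow $F$ on oriented edges, $\operatorname{div}F$ denotes the net outflow.

**Lemma 3 (Routing).** *Consider a finite graph on $V\cup\{o\}$ with capacities $\nu_e\ge0$. Suppose that $b,\mu\in\mathbb R_+^V$ satisfy*
$$\sqrt{\mu(A)}\le Kb(A)+K^{-1/2}\nu(\partial A)\qquad\text{for all }A\subseteq V,\ K\ge1.\tag{4}$$
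*Let $\xi$ be a random vector with $\|\xi(A)\|_{L^8}\le\sqrt{\mu(A)}$ for all $A\subseteq V$. Then there are functions $X,F$ of $\xi$ such that*
$$\xi=X+\operatorname{div}F\ \text{ on }V,\qquad |F_e|\le C\nu_e\ \text{ a.s.},\qquad\|X_i\|_{L^2}\le Cb_i,$$
*where $C$ is an absolute constant.*

The second step turns such static decompositions into a policy. A *block* is a time interval $I=(kT_j,(k+1)T_j]$ with integers $j,k\ge0$. Let $e_I$ be its right endpoint and $\hat I$ its dyadic parent. Let $\xi_I$ be the increment over $I$ of the martingale $M(t)=N(t)-\int_0^ta$.

Let $R_I(t)$ equal $0$ until time $e_I+|I|$, rise linearly to $1$ at $e_I+2|I|$, and then stay at $1$. Put $w_I=R_I-R_{\hat I}$.

**Algorithm 1.**

1. When a block $I$ ends, choose a decomposition $\xi_I=X_I+BF_I+U_I$. Each term must have conditional mean zero given the history at the start of $I$.
2. Using left derivatives, set the arrival rates and the planned matching rates to
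$$a(t)=\lambda-\sum_Iw_I'(t)U_I,\qquad y(t)=\chi+\sum_Iw_I'(t)F_I.$$
3. At each integer time, add the last period's integral of $y$ to a pool of edge weights. Cancel cycles in its support by alternately adding and subtracting, until the support is a forest. Issue the integer parts as match orders and keep the fractional parts.
4. Assign the $k$th arrival of each type to the $k$th order involving that type. Execute an order once both of its agents are present.

Each block's correction is phased in, and then withdrawn as its parent's correction takes over.

**Lemma 4.** *Suppose that $|y_e-\chi_e|\le\chi_e$ and $|a_i-\lambda_i|\le\kappa\lambda_i^*$ at all times. Suppose also that $\|X_I(i)\|_{L^2}\le x_j(i)$ and $\|U_I(i)\|_{L^2}\le T_jv_j(i)$ whenever $|I|=T_j$. Then Algorithm 1 has loss at most*
$$\Gamma(\chi)+C\Big(n+\sum_i\Big(\sum_{j\ge0}x_j(i)^2\Big)^{1/2}+\eta\sum_i\sum_{j\ge0}\frac{v_j(i)^2}{\lambda_i}\Big).$$

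### 3.4. Lower Bound

**Proposition 2.** *Under Assumption 1, for every policy $\pi$ there is a plan $\chi$ with $\Gamma(\chi)+\Phi_\infty(\chi)\le C(L^\pi+n)$. If Condition 1 holds, then also $\Phi_2(\chi^*)\le C(L^\pi+n)$.*

The proof uses the dual program. For multipliers $z_{A,j}\ge0$ on (2), put
$$\alpha_j(i)=\sum_{A\ni i}z_{A,j},\qquad d_j(e)=T_j\sum_{A:\,e\in\partial A}z_{A,j}.$$
Large buffers satisfy (2) strictly for nonempty sets, so strong duality holds. With $1/p+1/p'=1$, minimizing the Lagrangian gives
$$\Phi_p(\chi;K)=\sup_{z:\ \|\alpha(i)\|_2\le1\ \forall i}\Big\{\sum_{A,j}z_{A,j}\sqrt{T_j\lambda(A)}-K\sum_e\chi_e\|d(e)\|_{p'}-\sum_{i,j}\frac{\lambda_iT_j^2\alpha_j(i)^2}{4\eta}\Big\}.\tag{5}$$
Appendix C converts any feasible $z$ into a test function that is correlated with the arrivals and has a bounded time derivative.

## 4. Sparse Networks: Exact Orders

### 4.1. Well-Connected Networks

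We first give a case in which the upper bound contains no logarithm. All proofs for this section are in Appendix D.

**Proposition 3.** *Let Assumption 1 hold. Suppose that $\chi^*(\partial A)\ge\delta|A|^\omega$ whenever $|A|\le n/2$, where $\delta\in(0,1]$ and $\omega\in(0,1/4]$. Then, with $C$ depending also on $\omega$,*
$$L\le C\big(n\min\{1/\delta,\eta^{1/3}\}+(n\eta)^{1/3}\big).$$

*Example: Ride Hailing.* Let the regions of a city form a square torus grid. Each region has a customer type of fluid rate $1$ and a local driver type of fluid rate $1-4\delta$, where $0<\delta\le1/8$. Each pair of adjacent regions also shares a flexible driver type of fluid rate $2\delta$.

**Corollary 1.** *Under Assumption 1, this city has $L=\Theta\big(n\min\{1/\delta,\eta^{1/3}\}+(n\eta)^{1/3}\big)$.*

Flexible drivers therefore change the order of the loss once their share exceeds order $\eta^{-1/3}$.

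### 4.2. Chains, Trees and Grids

**Condition 2.** The graph is connected and $\chi_e^*\ge\kappa$ on every edge.

Condition 2 implies Condition 1 and bounds all degrees by $1/\kappa$.

**Theorem 3.** *Under Assumption 1 and Condition 2,*
$$c\big(n+(n\eta)^{1/3}\big)\le L\le C\big(n\log\eta+(n\eta)^{1/3}\big).$$
*In addition, the following hold.*

*(a) If $|\partial A|\ge\kappa|A|^\omega$ whenever $|A|\le n/2$, for a fixed $\omega>0$, then $L=\Theta(n+(n\eta)^{1/3})$.*

*(b) If $G$ is a tree, then $L=\Omega(n\sqrt{\log\eta}+(n\eta)^{1/3})$. The complete binary tree attains this order.*

*(c) If $G$ is a path or a cycle, then $L=\Theta(n\log\eta+(n\eta)^{1/3})$.*

Under Condition 2, every nonempty proper subset has $\chi^*(\partial A)\ge\kappa$, so $\Psi=O(n+(n\eta)^{1/3})$. Part (c) thus shows that the factor in Theorem 1 cannot be reduced below $\log\eta$.

**Remark 2 (Intuitive explanation of the logarithms).** On a chain, about $J$ time scales share each edge, and each receives capacity $J^{-1/2}$. Each scale then needs a buffer of $\sqrt J$ per type, and these buffers add in squares to $J$. On a binary tree, different scales rely on different edges. Each needs a buffer of order one, which gives $\sqrt J$ in total.

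## 5. Conclusion

We have given quantitative versions of complete resource pooling that apply to every compatibility graph under Assumption 1. They determine $L+n$ within factors that are polylogarithmic in market size and independent of network size. For chains, binary trees and square grids with flows bounded below, we obtained exact orders.

The main remaining question is whether $L+n$ has the order of $\Phi_2(\chi^*)+n$ on every network satisfying Condition 1.

# E-Companion

## Appendix A. Comparison of the Programs

### A.1. Proof of Lemma 1

Choose an integer $k$ with $K\le2^k<2K$, and take a solution for $\Phi_p(\chi;K)$. At each scale $j\ge2k$, use
$$\big(2^kb_{j-2k},\ 2^{-k}f_{j-2k},\ 2^{-k}u_{j-2k}\big).$$
Multiplying (2) at scale $j-2k$ by $2^k$ verifies (2) at scale $j$. For $j<2k$, use $b_j(i)=\sqrt{T_j\lambda_i}$ and $f_j=u_j=0$, which costs at most $CKn$. The result satisfies (3) with $K=1$. ∎

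### A.2. Proof of Lemma 2

(a) Fix a solution for $\Phi_\infty(\chi)$ and a part $A$ that contributes $v$ to $P(\chi)$. If $v\le3\max\{1,\sqrt{\lambda(A)}\}$, then $v\le C|A|$.

Otherwise choose $j\ge0$ such that $\rho=\sqrt{T_j\lambda(A)}$ lies in $[v/6,v/3]$. Since $v^3\le\eta\lambda(A)$, we have $T_j\le\eta/(9v)$, so $j\le J$. Also,
$$T_jf_j(\partial A)\le T_j\lambda(A)/v\le\rho/3.$$
By (2), either $b_j(A)\ge\rho/3$ or $T_ju_j(A)\ge\rho/3$. In the second case, Cauchy–Schwarz gives
$$\eta\sum_{i\in A}u_j(i)^2/\lambda_i\ge\eta/(9T_j)\ge v.$$
In both cases the types in $A$ contribute at least $cv$ to (1). Summing over the parts proves (a).

(b) Let $\mathcal A$ maximize $\sum_{A\in\mathcal A}\big[\sqrt{T\lambda(A)}-\phi T\chi(\partial A)\big]$ over families of disjoint nonempty sets. Every term is nonnegative, since otherwise it could be dropped. Set $g_i=\lambda_i\sqrt{T/\lambda(A)}$ for $i\in A\in\mathcal A$, and $g_i=0$ elsewhere.

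For any set $S$, compare $\mathcal A$ with the family consisting of $S$ and the sets $A\setminus S$. We have
$$\sqrt{T\lambda(A)}-\sqrt{T\lambda(A\setminus S)}\le g(A\cap S),\qquad\sum_A\chi(\partial(A\setminus S))\le\sum_A\chi(\partial A)+\chi(\partial S).$$
Maximality therefore gives $\sqrt{T\lambda(S)}\le g(S)+2\phi T\chi(\partial S)$.

On each $A$, put either $b_j=g$ or $u_j=g/T$. These choices cost $\sqrt{T\lambda(A)}$ and $\eta/T$, respectively, and we take the cheaper one. ∎

### A.3. Proofs of Theorems 1 and 2

The lower bounds follow from Proposition 2 and Lemma 2(a).

Hölder's inequality gives $\Phi_1(\chi;J+1)\le\Phi_\infty(\chi)$ and $\Phi_1(\chi;\sqrt{J+1})\le\Phi_2(\chi)$. Lemma 1 and Proposition 1 then give the upper bounds in Theorem 2.

For Theorem 1, apply Lemma 2(b) with $\phi=1$ at every scale. Each selected set satisfies
$$\sqrt{T\lambda(A)}\le\frac{\lambda(A)}{\chi(\partial A)},\qquad\min\Big\{\sqrt{T\lambda(A)},\frac\eta T\Big\}\le(\eta\lambda(A))^{1/3}.$$
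Thus each scale costs at most $P(\chi)$, and $\Phi_1(\chi;2(J+1))\le(J+1)P(\chi)$. Apply Lemma 1 and Proposition 1 again. ∎

## Appendix B. Analysis of the Multiscale Policy

### B.1. Proof of Lemma 3

Let $S\subseteq V$ be a random set that depends on $\xi$. Define a pseudometric on $V\cup\{o\}$ by $d(i,k)=\mathbb E|1_S(i)-1_S(k)|$, and put $\pi_i=d(i,o)=\mathbb P(i\in S)$. We first prove
$$\mathbb E\,\xi(S)\le C\Big(\sum_ib_i\pi_i^{13/24}+\sum_e\nu_ed(e)\Big).\tag{6}$$

*Step 1: Greedy merging.* Let $\rho_m=8^{-m}$. Choose $m_0$ so that $4\rho_{m_0}$ is smaller than every positive distance. We construct families $\mathcal C_m$ of disjoint cells, each lying within distance $\rho_m$ of its center. The family $\mathcal C_{m_0}$ consists of the zero-distance classes in $\{i:\pi_i>0\}$.

To pass from $\mathcal C_m$ to $\mathcal C_{m-1}$, first discard the cells whose centers are within $4\rho_m$ of $o$. Then repeatedly take a remaining cell of largest $\mu$-mass, called a *leader*. Merge it with all remaining cells whose centers are within $4\rho_m$ of its center, and keep that center. The new radius is at most $5\rho_m\le\rho_{m-1}$. At $m=0$, every cell is discarded.

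Let $H_m=\sum_{D\in\mathcal C_m}\sqrt{\mu(D)}$, and let $\Lambda_m$ be the same sum over the leaders. A cell $D'$ formed around a leader $D^*$ satisfies
$$\mu(D')\le\sqrt{\mu(D^*)}\sum_{D\in\mathcal C_m,\,D\subseteq D'}\sqrt{\mu(D)}.$$
By Cauchy–Schwarz, $H_{m-1}\le\sqrt{\Lambda_mH_m}\le H_m/16+4\Lambda_m$. Since $H_{m_0}=\Lambda_{m_0}$ and $\rho_{m-1}^{7/8}\le8\rho_m^{7/8}$, summing gives
$$\sum_m\rho_m^{7/8}H_m\le66\sum_m\rho_m^{7/8}\Lambda_m.\tag{7}$$

*Step 2: Chaining.* For $D\in\mathcal C_m$, let $v_D$ be its center. Let $v_D'$ be the center of the cell it joins, or $o$ if it is discarded. Almost surely,
$$\xi(S)=\sum_m\sum_{D\in\mathcal C_m}\xi(D)\big(1_S(v_D)-1_S(v_D')\big).$$
The cells are deterministic and $d(v_D,v_D')\le4\rho_m$. Hölder's inequality therefore gives
$$\mathbb E\,\xi(S)\le\sum_m(4\rho_m)^{7/8}H_m.\tag{8}$$

*Step 3: Bounding the leaders.* The balls of radius $2\rho_m$ around the leaders' centers are disjoint and lie in $\{i:\pi_i>2\rho_m\}$. Around each such center, take a ball with radius uniform on $[\rho_m,2\rho_m]$. This ball contains the leader.

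An edge $e$ can be cut by at most two of these balls, each with probability at most $d(e)/\rho_m$. Applying (4) to each ball with $K=\rho_m^{-1/3}$ and averaging, we get
$$\rho_m^{7/8}\Lambda_m\le\rho_m^{13/24}\,b(\{i:\pi_i>2\rho_m\})+2\rho_m^{1/24}\sum_e\nu_ed(e).$$
Summing over $m$ and using (7) and (8) proves (6).

*Step 4: Duality.* Let $h\in\mathbb R^V$ be a square-integrable function of $\xi$, and put $h_o=0$. Apply (6) to $\{h>x\}$ with $\xi$, and to $\{h<-x\}$ with $-\xi$. Then integrate over $x>0$. Chebyshev's inequality gives
$$\int_0^\infty\mathbb P(|h_i|>x)^{13/24}dx\le13\|h_i\|_{L^2}.$$
Hence
$$\mathbb E\sum_i\xi_ih_i\le C\sum_ib_i\|h_i\|_{L^2}+C\sum_{e=\{i,k\}}\nu_e\,\mathbb E|h_i-h_k|.$$
The right side is the support function of the set
$$\{X+\operatorname{div}F:\ \|X_i\|_{L^2}\le Cb_i,\ |F_e|\le C\nu_e\}.$$
This set is convex and weakly compact in $L^2$. By the separation theorem, it contains $\xi$. ∎

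### B.2. Proof of Lemma 4

Call $I$ *active* during $(e_I+|I|,\,e_I+5|I|]$. Outside this interval, $w_I$ and $w_I'$ vanish. Also $0\le w_I\le1$ and $|w_I'|\le1/|I|$, and $w_I'$ changes only at multiples of $|I|$. The rates at any time use only blocks that have already ended, so the policy is defined by induction on time.

Split the blocks into twelve *families* according to $j\bmod3$ and $k\bmod4$. In each family, at most one block of each length is active at a time. If two blocks of a family are active together, the longer one ended before the shorter one began. Their terms are therefore orthogonal in $L^2$, which gives
$$\mathbb E\Big(\sum_Iw_IX_I(i)\Big)^2\le C\sum_jx_j(i)^2,\qquad\mathbb E(a_i-\lambda_i)^2\le C\sum_jv_j(i)^2.$$
Since $\mathbb Ea_i=\lambda_i$, Taylor's theorem and Assumption 1(b) give the stated bound on lost revenue.

For the queues, the increments $\xi_I$ are additive, so $\sum_Iw_I\xi_I=\sum_{|I|=1}R_I\xi_I$. Thus
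$$N(t)-B\int_0^ty=\Big(M(t)-\sum_{|I|=1}R_I(t)\xi_I\Big)+\sum_Iw_I(t)X_I.$$
The first term involves only the last three time units, and each of its coordinates has $L^2$ norm at most $C$.

Let $O_i(t)$ count the orders involving type $i$. Cycles are even, so cancellation preserves the total weight at each vertex. The remaining pool has weight less than $n$, and $y\le2\chi$. Hence $\|O(t)-B\int_0^ty\|_1\le Cn$.

A waiting agent either has no order yet or has a partner who has not arrived. Therefore $\sum_iq_i\le\|N-O\|_1$, and the lemma follows. ∎

### B.3. Proof of Proposition 1

*Step 1: Extending the solution.* Take an optimal solution for $\Phi_1(\chi)$. For $j\in\mathbb Z$, define
$$\mu_j(i)=T_j\lambda_i\,1\{T_j\lambda_i\ge1\},\qquad b_j^0(i)=\sqrt{T_j\lambda_i}\,1\{T_j\lambda_i<1\}.$$
For $0\le j\le J$, add $b_j^0$ to $b_j$ and cap $u_j(i)$ at $f_j(\partial\{i\})+\sqrt{\mu_j(i)}/T_j$.

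Constraint (2) still holds. To see this, apply the old constraint to $A$ with its capped types removed. Removing type $i$ lowers the left side by at most $\sqrt{T_j\lambda_i}=\sqrt{\mu_j(i)}+b_j^0(i)$. It raises the boundary term by at most $T_jf_j(\partial\{i\})$. The cap and the added buffer cover both changes.

For all other $j\in\mathbb Z$, put $b_j=b_j^0$, $f_j=0$ and $u_j=\sqrt{\mu_j}/T_j$. Now (2) holds for all $j\in\mathbb Z$, and $\sum_ju_j(i)\le C\lambda_i$. The objective has grown by at most $Cn$, because $\sum_jb_j^0(i)^2\le2$ and $\sum_{j>J}\eta/T_j\le1$.

*Step 2: Smoothing across scales.* Let $\tilde b_j=\sum_{k\ge0}2^{-k/6}b_{j-k}$, and define $\tilde f_j$ and $\tilde u_j$ in the same way. This increases the $\ell_1$ and $\ell_2$ norms in $j$ by at most a constant factor. For $k\ge0$, constraint (2) at scale $j-k$ gives
$$\sqrt{T_j\lambda(A)}\le2^{2k/3}\tilde b_j(A)+2^{-k/3}T_j\big(\tilde f_j(\partial A)+\tilde u_j(A)\big).$$
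Fix a small $\varepsilon>0$. Given $K\ge1$, choose $k$ with $K\varepsilon^{-2}\le2^{2k/3}<2K\varepsilon^{-2}$. We obtain (4) for $\mu_j$, with buffers $2\varepsilon^{-2}\tilde b_j$. The capacities are $\varepsilon T_j\tilde f_j(e)$ on $E$ and $\varepsilon T_j\tilde u_j(i)$ on new edges $\{i,o\}$.

*Step 3: Decomposing each block.* We use Bernstein's inequality (van de Geer 1995). It states that a martingale increment $Z$ with jumps bounded by one and predictable quadratic variation at most $v$ satisfies $\mathbb P(|Z|\ge x)\le2e^{-x^2/(2v+2x)}$. In particular,
$$\|Z\|_{L^8}\le C\sqrt v\qquad\text{for }v\ge1.\tag{9}$$
Let $|I|=T_j$. Each $\mu_j(A)$ is zero or at least one. By (9), the vector with coordinates $\sigma_i\xi_I(i)1\{T_j\lambda_i\ge1\}$ satisfies the moment condition of Lemma 3, up to a constant.

Orient the edges from customers to servers, so that $(\operatorname{div}F)_i=\sigma_i(BF)_i$ for flows on $E$. Apply Lemma 3 and multiply coordinate $i$ by $\sigma_i$. The flows to $o$ give $U_I$. Add to $X_I$ the omitted coordinates of $\xi_I$, whose $L^2$ norms are at most $Cb_j^0(i)$. Finally, subtract from each term its conditional mean at the start of $I$.

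The result is a valid decomposition with
$$\|X_I(i)\|_{L^2}\le C\varepsilon^{-2}\tilde b_j(i),\qquad|F_I(e)|\le C\varepsilon T_j\tilde f_j(e),\qquad|U_I(i)|\le C\varepsilon T_j\tilde u_j(i).$$
It follows that $|y_e-\chi_e|\le C\varepsilon\chi_e$ and $|a_i-\lambda_i|\le C\varepsilon\lambda_i$. For a small constant $\varepsilon$, Lemma 4 applies and proves the proposition. ∎

## Appendix C. Proof of Proposition 2

*Step 1: Time averages.* We may assume that $L^\pi<\infty$. Revenue is bounded, so $\mathbb E\|q(\tau)\|_1$ is bounded along some sequence $\tau\to\infty$. This remains true after rounding each $\tau$ up to a multiple of $T_J$. Along a subsequence, $\mathbb EY(\tau)/\tau\to\bar\chi$.

Write $\langle g\rangle=\tau^{-1}\mathbb E\int_0^\tau g\,dt$. We omit terms that vanish along this subsequence. Then $\langle a\rangle=B\bar\chi=:\bar\lambda$, and strong concavity gives
$$L^\pi\ge\Gamma(\bar\chi)+\frac{\kappa\eta}2\sum_i\frac{\langle(a_i-\bar\lambda_i)^2\rangle}{\lambda_i^*}+\kappa\sum_i\langle q_i\rangle,\qquad\Gamma(\bar\chi)\ge\frac{\kappa\eta}2\sum_i\frac{(\bar\lambda_i-\lambda_i^*)^2}{\lambda_i^*}.$$
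Consequently,
$$\sum_i\langle q_i\rangle+\eta\sum_i\frac{\langle(a_i-\lambda_i^*)^2\rangle}{\lambda_i^*}\le CL^\pi.\tag{10}$$
The vector $\chi=(1-\kappa^2)\chi^*+\kappa^2\bar\chi$ is a plan, and $\Gamma(\chi)\le L^\pi$ by convexity.

Fix $z$ that is feasible in (5), and put
$$W=\sum_{A,j}z_{A,j}\sqrt{T_j\lambda^*(A)},\qquad H=\frac1\eta\sum_{i,j}\lambda_i^*T_j^2\alpha_j(i)^2.$$
We will show that
$$W\le C\big(L^\pi+n+\sqrt{L^\pi H}+D\big),\tag{11}$$
where $D=\sum_e\chi_e\|d(e)\|_1$. Under Condition 1, we may instead take $D=\sum_e\chi_e^*\|d(e)\|_2$.

This suffices. The rates of a plan are within a quarter of $\lambda^*$, and $C\sqrt{L^\pi H}\le C'L^\pi+H/8$. So (5) and (11) bound $\Phi_\infty(\chi;K)$, or $\Phi_2(\chi^*;K)$, by $C(L^\pi+n)$ for a constant $K$. Lemma 1 then gives the proposition.

Pairs $(A,j)$ with $T_j\lambda^*(A)<1$ contribute at most
$$\sum_i\sum_{j:\,T_j\lambda_i^*<1}\alpha_j(i)\sqrt{T_j\lambda_i^*}\le Cn$$
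to $W$. We set their multipliers to zero.

*Step 2: The test function.* Realize the arrivals using independent unit-rate Poisson processes $\Pi_i$ on $\mathbb R_+^2$. A point $(t,x)$ is an arrival if $x\le a_i(t)$. Let $N_i^0$ count the points with $x\le\lambda_i^*/2$. These processes do not depend on the policy.

Let $\psi(t)=\sin^3(2\pi t)$ and $\psi_j(t)=\psi(t/T_j)$. For $t$ in a block $I$ of length $T_j$, put
$$Z_{A,j}(t)=\frac1{\sqrt{T_j\lambda^*(A)}}\sum_{k\in A}\sigma_k\int_I\psi_j\,dN_k^0.$$
This variable has mean zero and variance at most one. For a small constant $\varepsilon$, define
$$g_j(i,t)=\varepsilon T_j\psi_j(t)\sum_{A\ni i}z_{A,j}\tanh Z_{A,j}(t),\qquad S_j=\sum_{l>j}\dot g_l,\qquad h=\sum_jg_j\cos S_j.$$
Dots denote time derivatives. Each $g_j$ is twice continuously differentiable, because $\psi$ has triple zeros at the integers. Also $h$ vanishes at times $0$ and $\tau$, and $|h|\le4\eta$.

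Let $\bar\alpha_j=\sum_{l>j}2^{j-l}\alpha_l$, so that $\|\bar\alpha(i)\|_2\le1$. Then
$$|g_j|\le\varepsilon T_j\alpha_j,\qquad|\dot g_j|\le C\varepsilon\alpha_j,\qquad|\dot S_j|\le C\varepsilon\bar\alpha_j/T_j.$$
We have $\dot g_j\cos S_j=\sin S_{j-1}-\sin S_j+O(\alpha_j^2)$, and the sines telescope. The other part of $\dot h$ is at most $C\sum_j\alpha_j\bar\alpha_j$. Hence
$$|\dot h|\le C.\tag{12}$$

*Step 3: Orthogonality in time.* Suppose that $\beta_j$ is constant on blocks of length $T_j$ and $|\beta_j|\le k_j$. For $\varphi\in\{\psi,\psi'\}$,
$$\frac1\tau\int_0^\tau\Big(\sum_j\beta_j(t)\varphi(t/T_j)\Big)^2dt\le C\sum_jk_j^2.\tag{13}$$
Indeed, on a block of length $T_j$, the $j$th term has mean zero. A term with $l>j$ varies there by at most $Ck_l2^{j-l}$. Their product therefore averages to at most $Ck_jk_l2^{j-l}$, which proves (13).

Let $\nabla_eh$ be the value of $h$ at the customer end $i$ of $e$ minus its value at the server end $k$. Then
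$$\nabla_eh=\sum_j(\nabla_eg_j)\cos S_j(i)+\sum_jg_j(k)\,\nabla_e\cos S_j.$$
Since $|\nabla_eg_j|\le d_j(e)$, the first sum is at most $\|d(e)\|_1$ in absolute value. Since $|\nabla_e\dot g_l|\le Cd_l(e)/T_l$, the second is at most
$$C\sum_j\alpha_j(k)\sum_{l>j}2^{j-l}d_l(e)\le C\|d(e)\|_2.$$
In the first sum, freeze $\cos S_j$ at the start of each block of length $T_j$. The error is at most $C\sum_jd_j(e)\bar\alpha_j(i)\le C\|d(e)\|_2$, and (13) applies to the frozen sum. The same argument applies to $h$ itself, while (13) applies directly to $S_j$. We obtain
$$|\nabla_eh|\le C\|d(e)\|_1,\quad\langle(\nabla_eh)^2\rangle\le C\|d(e)\|_2^2,\quad\langle h_i^2\rangle\le C\sum_jT_j^2\alpha_j(i)^2,\quad\langle S_j^2\rangle\le C\varepsilon^2.\tag{14}$$

*Step 4: Upper bound on the correlation.* Pathwise integration by parts in $q=N-BY$ gives
$$\sum_i\sigma_i\int_0^\tau h_i\,dM_i=-\sum_i\sigma_i\int_0^\tau\big[\dot h_iq_i+h_i(a_i-\lambda_i^*)\big]dt+\sum_e\int_0^\tau\nabla_eh\,(dY_e-\chi_e^*dt).\tag{15}$$
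Take expectations and divide by $\tau$. By (10), (12) and (14), the first term on the right is at most $C(L^\pi+\sqrt{L^\pi H})$. The second is at most
$$C\sum_e(\bar\chi_e+\chi_e^*)\|d(e)\|_1\le C\sum_e\chi_e\|d(e)\|_1.$$

Under Condition 1, we bound the second term differently. Let $i(e)$ be an endpoint of $e$ with the smaller fluid rate. A match on $e$ at time $t$ uses an agent of type $i(e)$ who arrived at some $t'\le t$. By (12), $|\nabla_eh(t)|\le|\nabla_eh(t')|+C(t-t')$. Each agent is matched at most once, so
$$\sum_e\int_0^\tau|\nabla_eh|\,dY_e\le\sum_e\int_0^\tau|\nabla_eh|\,dN_{i(e)}+C\int_0^\tau\|q\|_1dt.$$
Cut time into intervals of length $1/\lambda_{i(e)}^*$. On each interval, the number of type $i(e)$ arrivals has second moment at most $C$. The supremum of $|\nabla_eh|$ there exceeds its root mean square by at most $C/\lambda_{i(e)}^*$. Cauchy–Schwarz and (14) give
$$\frac1\tau\,\mathbb E\int_0^\tau|\nabla_eh|\,dN_{i(e)}\le C\lambda_{i(e)}^*\|d(e)\|_2+C.$$
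Condition 1 gives $\lambda_{i(e)}^*\le\chi_e^*/\kappa$. It also gives $|E|\le n/\kappa$, since a type is the smaller endpoint of at most $1/\kappa$ edges. The $\chi_e^*dt$ part is bounded directly by (14). In both cases, the normalized expectation of (15) is at most the right side of (11).

*Step 5: Lower bound on the correlation.* The Mecke equation (Last and Penrose 2017, Theorem 4.1) states that
$$\mathbb E\sum_{x\in\Pi}g(x,\Pi)=\int\mathbb E\,g(x,\Pi\cup\{x\})\,dx$$
for a unit-rate Poisson process and integrable $g$. Let $\Delta$ denote the change at $(i,t)$ when a point at time $t$ is added to $N_i^0$. Adding that point does not change the predictable rate $a_i(t)$. Therefore
$$\frac1\tau\,\mathbb E\int_0^\tau h_i\,dM_i=\big\langle\min\{a_i,\lambda_i^*/2\}\,\Delta h_i\big\rangle.$$
Since $|\Delta h_i|\le8\eta$, replacing the minimum by $\lambda_i^*/2$ causes a total error of at most
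$$C\eta\sum_i\lambda_i^*\langle1\{a_i<\lambda_i^*/2\}\rangle\le CL^\pi,$$
where we used (10).

Put $m_j(i)=\sum_{A\ni i}z_{A,j}\sqrt{T_j/\lambda^*(A)}$, so that $\sum_{i,j}\lambda_i^*m_j(i)=W$. For $A\ni i$, the added point shifts $Z_{A,j}$ by $\sigma_i\psi_j(t)/\sqrt{T_j\lambda^*(A)}$, which is at most one in absolute value. Also $\mathbb P(|Z_{A,j}|\le2)\ge3/4$. The mean value theorem gives
$$0\le\sigma_i\Delta g_j\le\varepsilon m_j,\qquad\langle\sigma_i\Delta g_j\rangle\ge c\varepsilon m_j,\qquad|\Delta\dot g_l|\le C\varepsilon m_l/T_l.$$
Using $\cos S_j\ge1-S_j^2/2$ and (14), we find
$$\langle\sigma_i\Delta h_i\rangle\ge\sum_j(c\varepsilon-C\varepsilon^3)m_j-C\varepsilon^2\sum_j\sum_{l>j}2^{j-l}m_l\ge(c\varepsilon-C\varepsilon^2)\sum_jm_j.$$
For a small constant $\varepsilon$, the normalized expectation of (15) is therefore at least $cW-CL^\pi$. Together with Step 4, this proves (11). ∎

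## Appendix D. Sparse Networks

### D.1. Removing the Additive Term

**Lemma 5.** *Under Assumption 1, $L\ge c\,|\{i:\lambda_i^*\ge\kappa\}|$, where $c$ depends also on the maximum degree.*

*Proof.* Use the averages of Appendix C. Let $Q_i$ be the total queue at the neighbors of $i$. A type $i$ agent who arrives when $Q_i=0$ must wait for the next arrival at a neighbor. This takes at least $c$ time units in expectation. Hence
$$\langle q_i\rangle\ge c\langle a_i1\{Q_i=0\}\rangle\ge c\langle a_i\rangle-C\langle Q_i\rangle.$$
Also $a_i\ge\lambda_i^*/2-(a_i-\lambda_i^*)^2/(2\lambda_i^*)$. Sum over the indicated types and apply (10). ∎

When a fixed fraction of the types have $\lambda_i^*\ge\kappa$ and degrees are bounded, Lemma 5 gives $L\ge cn$. We can then drop the term $-Cn$ from the lower bounds of Theorems 1 and 2.

### D.2. Proofs of Proposition 3 and Corollary 1

By Proposition 1 and Lemma 1, it suffices to bound $\Phi_1(\chi^*;C)$. Without matching adjustments, each type can cover each scale by itself at cost at most $\min\{\sqrt{T_j},\eta/T_j\}$. This gives the bound $Cn\eta^{1/3}$.

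For the other bound, let $x=T_j\delta^2$. When $x\le1$, use $b_j=\sqrt{T_j}$, at total cost $Cn/\delta$. When $x>1$, apply Lemma 2(b) with $\phi=x^{-\omega/2}$. These values of $\phi$ have a bounded sum.

A selected set with $|A|\le n/2$ satisfies $x^{(1-\omega)/2}\le|A|^{1/2-\omega}$, and so $|A|\ge x^{1+\omega}$. Its cost is at most
$$\sqrt{T_j|A|}\le|A|\,\delta^{-1}x^{-\omega/2}.$$
These costs sum to $Cn/\delta$. At each scale there is at most one larger set, which costs at most $\min\{\sqrt{T_jn},\eta/T_j\}$. Those costs sum to $C(n\eta)^{1/3}$. This proves Proposition 3.

The city inherits the grid inequality $|\partial A|\ge c\sqrt{|A|}$ for $|A|\le n/2$. Splitting each flexible type equally gives a fluid solution with all flows at least $\delta$. So Proposition 3 gives the upper bound in Corollary 1.

For the lower bound, group each customer type with its local driver type. Under any plan, such a pair has boundary flow at most $C\delta$. These pairs and the one-part partition give
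$$\Psi\ge c\big(n\min\{1/\delta,\eta^{1/3}\}+(n\eta)^{1/3}\big).$$
Apply Theorem 1 and Lemma 5. ∎

### D.3. Lower Bounds in Theorem 3

Lemma 5 and Theorem 1, with the one-part partition, give $L\ge c(n+(n\eta)^{1/3})$. Together with Proposition 3, this proves part (a).

If $\eta\ge n^3$, then $(n\eta)^{1/3}\ge cn\log\eta$, and the remaining lower bounds follow. Otherwise let $m=\lfloor\frac14\log_2\min\{n,\eta\}\rfloor$. We may assume that $m$ exceeds a large constant, since $L\ge cn$ covers the other case. Then $m\ge c\log\eta$.

We use (5) with $p=2$ and $K=1$, on the scales $m\le j<2m$. On these scales $T_j^2\le\min\{n,\eta\}$, so the last term in (5) is at most $n$.

*Path or cycle.* Let $\rho$ be a power of two in $(\kappa m/128,\kappa m/64]$, and let $\ell_j=T_j/\rho$. Give weight $1/(\ell_j\sqrt m)$ to each interval of $\ell_j$ consecutive types. There are at least $n/2$ such intervals. We have $\|\alpha(i)\|_2\le1$ and $\|d(e)\|_2\le2\rho$. Therefore
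$$\Phi_2(\chi^*)\ge\tfrac n2\sqrt{\kappa\rho m}-2\rho n-n\ge2\rho n-n\ge cnm.$$

*Tree.* Let $\rho$ be a small constant and $\ell_j=T_j/\rho$. Repeatedly remove a minimal rooted subtree with at least $\ell_j$ vertices, and merge the remainder with an adjacent part. Since degrees are bounded, this yields connected parts of sizes between $\ell_j$ and $C\ell_j$. At most $n/\ell_j$ edges are cut.

Give each part weight $m^{-1/2}$. Using $\|d(e)\|_2\le\|d(e)\|_1$, we obtain
$$\Phi_2(\chi^*)\ge n\sqrt m\,(c\sqrt\rho-2\rho)-n\ge c'n\sqrt m.$$
Theorem 2 and Lemma 5 complete both lower bounds. ∎

### D.4. Upper Bound for the Complete Binary Tree

Let $n_e$ be the size of the subtree below $e$. For $T=T_j$, put
$$b_j(i)=1,\qquad f_j(e)=T^{-1/2}+\sqrt{n_e/T}\;1\{n_e\le4T\}.$$
Then $\sum_jf_j(e)\le C$. If $T\le\eta^{2/3}n^{-1/3}$, add $\sqrt{2T/n}$ to each $b_j(i)$ and set $u_j=0$. Otherwise set $Tu_j(i)=\sqrt{2T/n}$. The objective is at most $C(n\sqrt J+(n\eta)^{1/3})$.

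Since the square root is subadditive, it suffices to check (2) for connected sets. Let $A$ be connected with $k$ vertices. The buffers and rate adjustments cover the cases $k>T$ and $k>n/2$. If $A$ contains no leaf, it has at least $k$ boundary edges, and the term $T^{-1/2}$ suffices.

In the remaining case, take a full subtree $D$ that contains a leaf of $A$ and has between $2k$ and $4k$ vertices. If $A$ omits the root of $D$, the edge above $A$ has $k\le n_e\le4k$. If $A$ contains that root, then $D\setminus A$ consists of subtrees that hang from edges of $\partial A$ and have total size at least $k$. In both cases $Tf_j(\partial A)\ge\sqrt{Tk}$.

Lemma 1 and Proposition 1 finish the proof. ∎

### D.5. The General Upper Bound in Theorem 3

We apply Lemma 4 with $\chi=\chi^*$. Different scales will share each edge, with each scale using a small fraction of the capacity that the longer scales leave free.

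*Step 1: Reduction to a line.* List the types in depth-first order along a spanning tree. Give each type one or two consecutive positions, so that their total number $n'\in[n,2n)$ is a power of two. For a block $I$ of length $T$, place $\sigma_i\xi_I(i)$ at the first position of type $i$ and zero at the other. Call this vector $\xi$.

A *link* joins consecutive positions and is routed along the tree. Each tree edge serves at most two links. It therefore suffices to keep the absolute flow rate on every link at most $\kappa/2$.

A *segment* is a dyadic interval of positions. If a segment $W$ is the right half of its parent, its *arc* runs from the first position of $W$ to the first position of the parent. Any two arcs are nested or have no link in common.

To *level* a segment $D$, send
$$\xi(W)-|W|\,\xi(D)/|D|\tag{16}$$
along the arc of each right half $W\subsetneq D$. This leaves $\xi(D)/|D|$ at every position of $D$. By (9), the quantity (16) has $L^8$ norm at most $C\sqrt{T|W|}$, even conditionally on the history at the start of $I$.

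*Step 2: Sharing capacity.* Let $\beta$ be a power of two in $(1/(32J),1/(16J)]$. Only blocks with $T\le T_J$ send flow. For such a block, a segment of length $\beta T2^{-k}$ has *depth* $k$.

A *channel* consists of one of the twelve families in Appendix B.2 together with a depth $k\ge0$. It receives capacity $\nu_k=c\,2^{-k/8}$, where $12\sum_k\nu_k\le\kappa/2$.

Fix a block $I$ and the arc of a segment $W$ of depth $k$. Let $\nu_k\ell(t)$ be the flow rate on this arc due to longer blocks in the same channel. Their arcs are longer, so this rate is the same on all links of the arc. Define the slack
$$\theta(I,W)=\min\{1-|\ell(t)|:\ I\text{ is active at }t\}.$$
It is known at the start of $I$. We allow $I$ to send at most $\sqrt\beta\,T\nu_k\,\theta(I,W)$ on this arc, in either direction. We then subtract the conditional mean of each arc flow, which at most doubles the bound.

Fix a time, a link and a channel, and add the active blocks in decreasing order of length. The normalized partial sums $\ell$ form a martingale with increments at most $2\sqrt\beta\,(1-|\ell|)$. They stay in $(-1,1)$, so the link constraint holds.

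By Taylor's theorem, each step multiplies the expectation of $(1-\ell)^{-8}+(1+\ell)^{-8}$ by at most $1+C\beta$. There are at most $J+1$ steps. Moreover, $\ell(t)$ takes at most two values while $I$ is active. Hence
$$\mathbb E\,\theta(I,W)^{-8}\le C.\tag{17}$$

*Step 3: Choosing the flows.* Divide the line into segments of length $\min\{n',\max\{1,\beta T\}\}$. Call a subsegment *good* if all its flows (16) are allowed. Singletons are good. Level the maximal good subsegments, and call the resulting vector $\bar\xi$.

At depth $k'$, the conditional $L^8$ norm of (16) is at most $C\sqrt\beta\,T2^{-k'/2}$. By Markov's inequality and (17), it exceeds its allowance with probability at most $C2^{-3k'}$. A segment of depth $k$ therefore fails to be good with probability at most
$$C\sum_{k'>k}2^{k'-k}2^{-3k'}\le C2^{-3k}.$$
A maximal good segment $D$ is either an initial segment or has a parent that is not good. In the second case, if $D$ has depth $k$, Hölder's inequality bounds its contribution to $\mathbb E\bar\xi_x^2$, for $x\in D$, by
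$$C(T/|D|)\,2^{-9k/4}=C\beta^{-1}2^{-5k/4}.$$
Summing over the segments that contain $x$ gives
$$\mathbb E\bar\xi_x^2\le C(J+T/n),\qquad\|\bar\xi_x\|_{L^8}\le\sum_{D\ni x}C\sqrt{T/|D|}\le C\sqrt T.\tag{18}$$
For $T>T_J$, put $\bar\xi=\xi$. The second bound in (18) still holds.

*Step 4: Pricing.* Add the values of $\bar\xi$ over the positions of each type and undo the signs. Let $T^\circ=\max\{\eta^{2/3}n^{-1/3},nJ\}$.

If $T\le\min\{T^\circ,T_J\}$, put the whole result in $X_I$. Otherwise, let $U_I$ be the result clipped to $[-\varepsilon T^{3/4},\varepsilon T^{3/4}]$, and put the remainder in $X_I$. Center both terms as before. Since $\sum_jT_j^{-1/4}<\infty$, a small constant $\varepsilon$ ensures that $|a_i-\lambda_i^*|\le\kappa^2\le\kappa\lambda_i^*$.

By the $L^8$ bound in (18), the clipping remainder has second moment at most $CT^{-1/2}$. In the notation of Lemma 4,
$$\sum_jx_j(i)^2\le C\Big(J^2+\frac{T^\circ}n\Big),\qquad\sum_jv_j(i)^2\le C\sum_{T_j>T^\circ}\frac1{nT_j}+C\sum_{j>J}\frac1{T_j}\le\frac C{nT^\circ}+\frac C\eta.$$
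Lemma 4 now gives
$$L\le C\big(nJ+\sqrt{nT^\circ}+\eta/T^\circ\big)\le C\big(n\log\eta+(n\eta)^{1/3}\big).$$
This completes the proof of Theorem 3. ∎
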